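# A Gauss–Newton–Mysovskii Theorem for Jacobians of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The refined Gauss–Newton–Mysovskii theorem of Deuflhard and Potra gives convergence and uniqueness in a ball of radius $\sigma=2(1-\lambda)/\omega$. It assumes full column rank, an invariant Lipschitz condition with constant $\omega$, and a small residual condition with constant $\lambda<1$ at one solution. We delete the rank assumption and add nothing in its place. The Lipschitz condition alone forces the rank to be constant and the nullspace projector to be $\omega$–Lipschitz. The stationary points in the same ball form one contractible manifold of minimizers, and this radius is optimal among dimension-free bounds. The iteration converges, with asymptotic factor at most $\lambda$, from a ball whose radius is at least $\sigma/10$ and equals $\sigma$ for full rank. A counter–example shows that $1/10$ cannot be replaced by $0.71$. If the small residual condition holds at every point of the manifold and the domain is large enough, the iteration converges from a tube whose radius is asymptotic to $\sigma$ as $\lambda\to1$.

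## 1. Introduction

For nonlinear least squares problems with full rank Jacobians, DEUFLHARD/POTRA [6] derived both the convergence of the Gauss–Newton method and the local uniqueness of the solution from two conditions in the parameter space. The first is a Lipschitz condition. The second restricts the residual at the single solution under study. They also gave a rank–deficient example whose solutions are not isolated. They indicated that convergence should persist if the nullspace projector is Lipschitz continuous, and left this case open.

Other work does not cover their hypotheses in the rank–deficient case. The optimal radii of FERREIRA/GONÇALVES/OLIVEIRA [9] concern injective Jacobians. The rank–deficient iteration goes back to BEN–ISRAEL [2]; see also BOGGS [3]. The semilocal theorems of DEUFLHARD/HEINDL [5], HÄUSSLER [11] and GONÇALVES/OLIVEIRA [10] impose a small residual condition on *all pairs of points*. DEDIEU/KIM [4] and XU/LI [13] treat constant rank by means of separate norm bounds for the pseudo–inverse and for the variation of the Jacobian. ZENG [14] proves convergence of a truncated iteration in sufficiently small neighborhoods of semiregular zeros, also for slightly perturbed data. BEHLING/GONÇALVES/SANTOS [1] allow nonzero residuals and nonisolated solutions for the Levenberg–Marquardt method under an error bound condition.

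The aim of this paper is to remove the rank assumption from the theorem of [6] while keeping its other hypotheses unchanged, nonzero residuals included. The main difficulty is that the iterates drift along the solution set, away from the only point where a residual condition is assumed. We overcome it by transporting that condition along the level sets of the mapping. The result is Theorem 2.6, which contains the theorem of [6] with its original constants. Section 3 enlarges the convergence region when the residual condition holds along the whole solution manifold. Section 4 shows which constants are sharp, and that the convergence radius must in general lose a constant factor.

## 2. Local Convergence of the Gauss–Newton Method — Arbitrary Rank

Let $D\subset\mathbb R^n$ be open and convex, and let $F:D\to\mathbb R^m$ be continuously differentiable, with $m,n$ arbitrary. All norms are Euclidean or spectral. We write $J=F'$ and denote the Moore–Penrose pseudo–inverse by $J^+$. For the problem $\|F(x)\|^2=\min$, the ordinary Gauss–Newton method reads

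$$x^{k+1}=H(x^k),\qquad H(x):=x-J(x)^+F(x).\tag{2.1}$$

Its fixed points are the *stationary points*, that is, the solutions of $J(x)^TF(x)=0$. We shall use the orthogonal projectors

$$P=J^+J,\qquad Q=I-P,\qquad \Pi=JJ^+$$

onto $(\ker J)^\perp$, $\ker J$ and the range $\mathcal R(J)$, respectively.

Fix a stationary point $x^*$ and put $F^*=F(x^*)$, so that $J(x^*)^+F^*=0$. Apart from full rank, the hypotheses of [6] are that, for some $\omega>0$ and $0\le\lambda<1$,

$$\begin{aligned}
&a)\quad \|J(x)^+(J(y)-J(x))(y-x)\|\le\omega\|y-x\|^2\qquad\forall x,y\in D,\\
&b)\quad \|J(x)^+F^*\|\le\lambda\|x-x^*\|\qquad\forall x\in D,\\
&c)\quad B_\sigma:=\{x:\|x-x^*\|<\sigma\}\subset D,\qquad \sigma:=2(1-\lambda)/\omega .
\end{aligned}\tag{2.2}$$

**Theorem 2.1** [6, Theorem 2.5]. *Assume (2.2) and $\operatorname{rank}J=n$ on $D$. Then $x^*$ is the only stationary point in $B_\sigma$. For $x^0\in B_\sigma$ the iterates (2.1) converge to $x^*$, and*

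$$\|x^{k+1}-x^*\|\le\Big(\lambda+\frac\omega2\|x^k-x^*\|\Big)\|x^k-x^*\| .$$

(Formula (2.26) of [6] prints half this radius, but the proof there gives $\sigma$.)

From now on we assume only (2.2). Integration of (2.2.a) along a segment gives

$$\|J(x)^+(F(y)-F(x))-P(x)(y-x)\|\le\frac\omega2\|y-x\|^2\qquad\forall x,y\in D.\tag{2.3}$$

For $F(x)=F(y)$ this has the form of the criterion of FEDERER [8] for positive reach, which limits the turning of the tangent spaces along one level set. Our first result gives such control across level sets as well. In particular, the extra hypothesis suggested in [6] holds automatically.

**Proposition 2.2** *Condition (2.2.a) implies that $J$ has constant rank $r$ on $D$ and that*

$$\mu:=\sup_{x\ne y}\frac{\|Q(x)-Q(y)\|}{\|x-y\|}\le\omega .\tag{2.4}$$

**Proof.** Let $K\subset D$ be an open ball with center $\bar x$, and let $E$ be the span of the vectors $F(y)-F(\bar x)$, $y\in K$. For $x\in K$ we have $\mathcal R(J(x))\subset E$, so $J(x)^+$ vanishes on $E^\perp$. Two applications of (2.3) show that $J(x)^+(F(y)-F(\bar x))$ is bounded for $x,y\in K$. Finitely many of the vectors $F(y)-F(\bar x)$ span $E$, so $J^+$ is bounded on $K$. Thus the nonzero singular values of $J$ stay away from zero on $K$. By continuity the rank is locally constant, hence constant. It follows that $J^+,P,Q,\Pi$ are continuous.

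For (2.4) we may assume $0<r<n$. Fix $x$, let $y\to x$, and put $h=\|y-x\|$ and $\delta=\|P(x)-P(y)\|$. For orthogonal projectors of equal rank, $\delta=\|P(x)Q(y)\|$. So there is a unit vector $e\in\ker J(y)$ with $\|P(x)e\|=\delta$.

By Peano's theorem, $z'=Q(z)e$, $z(0)=y$ has a solution on $[-h,h]$. Along it $F$ is constant, $\|z'\|\le1$, and $z(t)=y+te+o(h)$ uniformly. Let $w=z(h)-z(-h)=2he+o(h)$. Apply (2.3) to the two points $z(\pm h)$ and subtract, first with base point $x$ and then with base point $y$. This gives

$$\|P(x)w\|\le2\omega h^2+o(h^2),\qquad\|P(y)w\|\le\omega h^2.\tag{2.5}$$

From the identity

$$2hP(x)e=P(x)w-P(x)P(y)w-P(x)Q(y)(w-2he)$$

we obtain $2h\delta\le3\omega h^2+o(h^2)+\delta\,o(h)$. Hence $\limsup_{y\to x}\delta/h\le3\omega/2$ at every $x$. As $D$ is convex, $Q$ is Lipschitz continuous.

By Rademacher's theorem, $Q$ is differentiable at almost every $x$. At such a point,

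$$Q(z(t))=Q(y)+t\,Q'(x)[e]+o(h).$$

The term linear in $t$ integrates to zero over $[-h,h]$, so $w=2he+o(h^2)$. Now (2.5) gives $\delta\le\omega h+o(h)$. Thus the Lipschitz map $Q$ satisfies $\|Q'\|\le\omega$ almost everywhere, which proves (2.4). ■

Call a piecewise $C^1$ curve $\gamma$ in $D$ a *null curve* if $J(\gamma)\gamma'=0$. Let $\mathcal M$ be the connected component of $\{x\in D:F(x)=F^*\}$ containing $x^*$. It is closed in $D$. By the rank theorem it is an embedded $C^1$ manifold of dimension $n-r$, with tangent spaces $\ker J$. For $z\in\mathcal M$, let $\ell(z)$ be the infimum of the lengths of the null curves from $z$ to $x^*$. This intrinsic distance is finite and continuous on $\mathcal M$.

For $x\in D$ and $z\in\mathcal M$, (2.1) and (2.3) yield

$$\begin{aligned}Q(x)(H(x)-z)&=Q(x)(x-z),\\ \|P(x)(H(x)-z)\|&\le\frac\omega2\|x-z\|^2+\|J(x)^+F^*\|.\end{aligned}\tag{2.6}$$

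We need to bound the last term by a multiple of $\|x-z\|$, whereas (2.2.b) only offers $\|x-x^*\|$. The next two lemmas close this gap by a quantitative form of the holonomy construction for foliations.

**Lemma 2.3** *Let $\gamma:[0,T]\to D$ be a null curve of length $L$, and let $y:[0,T]\to D$ solve*

$$y'=Q(y)\gamma'(t).\tag{2.7}$$

*Then $F$ and $\Pi$ are constant along $y$, and*

$$\|J(y(0))^+b\|\le e^{\mu L}\|J(y(T))^+b\|\qquad\forall b\in\mathbb R^m.$$

**Proof.** Clearly $F$ is constant along every solution of (2.7). The backward flow $\Psi$ from time $T$ to time $0$ is defined near $y(T)$. It satisfies $F\circ\Psi=F$ and, by Gronwall's inequality, has Lipschitz constant $e^{\mu L}$.

Given $v\in\mathbb R^n$, let $v_0$ be a limit point of $(\Psi(y(T)+sv)-y(0))/s$ as $s\to0$. Then

$$\|v_0\|\le e^{\mu L}\|v\|,\qquad J(y(0))v_0=J(y(T))v .$$

So $\mathcal R(J(y(T)))\subset\mathcal R(J(y(0)))$, with equality because the ranks agree. The same holds on subintervals. For $v=J(y(T))^+b$, the vector $v_0$ solves $J(y(0))v_0=\Pi(y(0))b$. The shortest solution of this equation is $J(y(0))^+b$, which gives the inequality. ■

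Since $\gamma$ itself solves (2.7), stationarity is preserved along null curves. In particular, every point of $\mathcal M$ is stationary.

**Lemma 2.4** *Let $z\in\mathcal M$ and $x\in\mathbb R^n$ satisfy $Q(z)(x-z)=0$. Put $d=\|x-z\|$ and $\ell=\ell(z)$, and suppose that*

$$\sqrt{\ell^2+d^2}+\tfrac12\mu\ell^2+(e^{\mu\ell}-1)d<\sigma.\tag{2.8}$$

*Then $x\in B_\sigma$ and $\|J(x)^+F^*\|\le\lambda e^{2\mu\ell}d$.*

**Proof.** Take a null curve $\gamma:[0,T]\to\mathcal M$ from $z$ to $x^*$ whose length $L$ satisfies (2.8) in place of $\ell$. Let $L(t)$ be its arc length function. Since $\|P(z)\gamma'(t)\|\le\mu L(t)L'(t)$, we have $\|P(z)(\gamma(t)-x^*)\|\le\mu L^2/2$. The vector $Q(z)(\gamma(t)-x^*)$ is orthogonal to $x-z$ and has norm at most $L$. Therefore

$$\|x-z+\gamma(t)-x^*\|\le\sqrt{L^2+d^2}+\tfrac12\mu L^2 .$$

For $t=0$ this shows that $x\in B_\sigma$.

Solve (2.7) with $y(0)=x$. As long as $y$ exists, Gronwall's inequality and one integration give

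$$\|y(t)-\gamma(t)\|\le e^{\mu L(t)}d,\qquad\|y(t)-\gamma(t)-(x-z)\|\le(e^{\mu L(t)}-1)d .$$

By (2.8), $y$ stays in a compact subset of $B_\sigma$, so it exists on $[0,T]$. Lemma 2.3 and (2.2.b) now yield

$$\|J(x)^+F^*\|\le e^{\mu L}\lambda\|y(T)-x^*\|\le\lambda e^{2\mu L}d .$$

Let $L\to\ell$. ■

We also need to control how far the foot point on $\mathcal M$ moves in one step.

**Lemma 2.5** *Let $a\in\mathbb R^n$, $z\in D$ and $0<\theta\le1-\mu\|a-z\|$. Let $\zeta$ be the maximal forward solution of*

$$\zeta'=Q(\zeta)(a-\zeta),\qquad\zeta(0)=z,\tag{2.9}$$

*and let $L(t)$ be its arc length function. Then*

$$\theta L(t)\le\|Q(z)(a-z)\|,\qquad\theta L(t)^2+\|a-\zeta(t)\|^2\le\|a-z\|^2.\tag{2.10}$$

*If $\zeta$ stays in a compact subset of $D$, then it converges as $t\to\infty$ to a point $\hat z$ with $Q(\hat z)(a-\hat z)=0$.*

**Proof.** Put $u=\zeta'$. Then $(\|a-\zeta\|^2)'=-2\|u\|^2$, so $\|a-\zeta\|\le\|a-z\|$. The function $u$ is locally Lipschitz, with $u'=(Q\circ\zeta)'(a-\zeta)-u$ almost everywhere. Hence $\|u\|'\le-\theta\|u\|$, and integration gives

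$$\|u(s)\|\ge\theta\,(L(t)-L(s)),\qquad0\le s\le t.$$

The case $s=0$ is the first inequality. The second follows from

$$\|a-z\|^2-\|a-\zeta(t)\|^2=2\int_0^t\|u(s)\|L'(s)\,ds\ge\theta L(t)^2 .$$

If $\zeta$ stays in a compact set, it exists for all $t\ge 0$ and has finite length, and $u(t)\to0$. ■

We can now state the main result. Recall that $\mu\le\omega$, so $\mu$ need not be known in order to apply it.

**Theorem 2.6** *Let $D\subset\mathbb R^n$ be open and convex, let $F:D\to\mathbb R^m$ be continuously differentiable, and let $x^*$ be a stationary point satisfying (2.2). Then the following statements hold.*

*(i) The set of stationary points in $B_\sigma$ is $\mathcal M\cap B_\sigma$. It is a contractible manifold of dimension $n-r$, and it is the set of minimizers of $\|F\|$ over $B_\sigma$.*

*(ii) Suppose that*

$$\rho:=\|x^0-x^*\|<\frac{2(1-\lambda)}{\omega+9\mu},\tag{2.11}$$

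*which is true whenever $\rho<\sigma/10$. Put $c:=\lambda+\frac12(\omega+9\mu)\rho<1$. Then the iterates (2.1) remain in $B_\sigma$ and converge to a point $x^\infty\in\mathcal M\cap B_\sigma$. There are numbers $d_k\ge0$ with $d_0\le\rho$ and*

$$\begin{aligned}&d_{k+1}\le\min\Big\{c,\ \lambda e^{3\mu\rho}+\Big(\frac\omega2+\mu\Big)d_k\Big\}\,d_k,\\ &\big|\,\|x^k-x^\infty\|-d_k\big|\le\frac{3\mu\,d_k^2}{1-c^2}.\end{aligned}\tag{2.12}$$

*(iii) Every point of $\mathcal M$ has a neighborhood from which the iterates converge to a point of $\mathcal M$. Whenever the iterates converge to some $x^\infty\in\mathcal M$,*

$$\limsup_{k\to\infty}\|x^k-x^\infty\|^{1/k}\le\lambda .$$

**Proof.** (i) Let $Z$ be the set of stationary points in $B_\sigma$. We already know that $\mathcal M\cap B_\sigma\subset Z$. For $x\in B_\sigma$ put $\kappa(x)=\lambda+\frac\omega2\|x-x^*\|<1$. By (2.6) and (2.2.b),

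$$\|P(x)(H(x)-x^*)\|\le\kappa(x)\|x-x^*\|.\tag{2.13}$$

Consider the flow (2.9) with $a=x^*$, started at any point of $B_\sigma$. It satisfies

$$(\|\zeta-x^*\|^2)'=-2\|Q(\zeta)(\zeta-x^*)\|^2,\tag{2.14}$$

so it exists for all $t\ge0$. Its trajectories are null curves, so it leaves $Z$ invariant.

On $Z$ we have $H(\zeta)=\zeta$. By (2.13), the right side of (2.14) is then at most $-2(1-\kappa(\zeta(0))^2)\|\zeta-x^*\|^2$. Hence the trajectories in $Z$ converge to $x^*$, locally uniformly in the initial point. This contracts $Z$ to $x^*$. Each such trajectory together with its limit is a connected set on which $F=F^*$, so $Z\subset\mathcal M$.

Next take a closed ball about $x^*$ of radius less than $\sigma$. Among the minimizers of $\|F\|$ over this ball, choose one, $x$, that is closest to $x^*$. The flow preserves $F$, so (2.14) forces $Q(x)(x-x^*)=0$. By (2.6) and (2.13), $H(x)$ then lies in the ball. The derivative of $\frac12\|F\|^2$ at $x$ in the direction $H(x)-x$ is $-\|\Pi(x)F(x)\|^2$, and it cannot be negative. Thus $x\in Z$ and $F(x)=F^*$. It follows that every point of $Z$ minimizes $\|F\|$ over $B_\sigma$. The converse holds because $B_\sigma$ is open.

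(ii) Put $s=\mu\rho$ and $\theta=1-s$. From (2.11) and $\mu\le\omega$ we get $s\le1/5$ and $s\le2\mu/\omega$. We construct points $z^k\in\mathcal M$ such that, with $d_k=\|x^k-z^k\|$ and $\ell_k=\ell(z^k)$,

$$Q(z^k)(x^k-z^k)=0,\qquad\theta\ell_k^2+d_k^2\le\rho^2.\tag{2.15}$$

We shall use the inequalities

$$\rho/\sqrt\theta\le(1+s)\rho,\qquad(1+4s)\rho\le(1+8\mu/\omega)\rho<\sigma.\tag{2.16}$$

To start, apply Lemma 2.5 with $a=x^0$ and $z=x^*$. By (2.10) the curve has length at most $\rho/\sqrt\theta<\sigma$. It therefore converges, and its limit $z^0$ satisfies (2.15).

Assume (2.15) for some $k$, and drop the index. We have $\mu\ell\le1.2\,s$, so the three terms in (2.8) are at most $(1+s)\rho$, $s\rho$ and $2s\rho$, respectively. By (2.16), Lemma 2.4 applies, and in particular $x\in B_\sigma$. Moreover,

$$\|Q(x)(x-z)\|=\|(Q(x)-Q(z))(x-z)\|\le\mu d^2.$$

So (2.6) gives

$$\|H(x)-z\|\le qd,\qquad q:=\lambda e^{2\mu\ell}+\Big(\frac\omega2+\mu\Big)d.\tag{2.17}$$

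By the Cauchy–Schwarz inequality, (2.15) and $\theta\ge4/5$,

$$4\mu\ell+\Big(\frac\omega2+\mu\Big)d\le\rho\sqrt{20\mu^2+\Big(\frac\omega2+\mu\Big)^2}\le\frac{\omega+9\mu}2\,\rho=c-\lambda .$$

The second inequality holds because

$$\Big(\frac{\omega+9\mu}2\Big)^2-\Big(\frac\omega2+\mu\Big)^2=\frac72\mu\Big(\omega+\frac{11}2\mu\Big)\ge20\mu^2.$$

In particular $t:=2\mu\ell\le1-\lambda$. Hence $\lambda e^t\le\lambda e^{1-\lambda}\le1$, and so $\lambda e^t\le\lambda+t\lambda e^t\le\lambda+t$. Altogether,

$$q+2\mu\ell\le c<1.\tag{2.18}$$

The correction $\Delta=H(x)-x$ satisfies $Q(x)\Delta=0$ and $\|\Delta\|\le(1+q)d$. Therefore

$$\|Q(z)(H(x)-z)\|=\|(Q(z)-Q(x))\Delta\|\le\mu(1+q)d^2.$$

Apply Lemma 2.5 with $a=H(x)$, which is allowed since $qd\le\rho$. It gives

$$\theta L(t)\le\mu(1+q)d^2,\qquad\theta L(t)^2+\|H(x)-\zeta(t)\|^2\le q^2d^2.\tag{2.19}$$

By (2.18) we have $2\mu\ell\le1-q$. Consequently

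$$\begin{aligned}\theta(\ell+L(t))^2+\|H(x)-\zeta(t)\|^2&\le\theta\ell^2+\big(2\mu\ell(1+q)+q^2\big)d^2\\&\le\theta\ell^2+d^2\le\rho^2 .\end{aligned}$$

Thus $\|\zeta(t)-x^*\|\le\ell(\zeta(t))\le\ell+L(t)\le\rho/\sqrt\theta<\sigma$. The curve converges, and its limit $z^{k+1}$ satisfies (2.15). This completes the induction.

The first line of (2.12) follows from (2.17)–(2.19) and $2\mu\ell_k\le3\mu\rho$. By (2.19) we also have $\|z^{k+1}-z^k\|\le3\mu d_k^2$. So $z^k$ converges to some $x^\infty\in\mathcal M\cap B_\sigma$, with $\|z^k-x^\infty\|\le3\mu d_k^2/(1-c^2)$. This proves the second line, and $x^k\to x^\infty$.

(iii) Put $A=J(x^*)^+$ and $N(x)=\|AF(x)\|=\|A(F(x)-F^*)\|$. Fix $\bar z\in\mathcal M$ and let $x\to\bar z$. Let $z$ be a nearest point to $x$ in $\mathcal M$, and put $d=\|x-z\|$. Then $Q(z)(x-z)=0$ and

$$F(x)-F^*=J(\bar z)(x-z)+o(d)=J(x)(x-z)+o(d).\tag{2.20}$$

By Lemma 2.3, $\mathcal R(J(\bar z))=\mathcal R(J(x^*))$, so $AJ(\bar z)$ is injective on $\mathcal R(P(\bar z))$. Hence, near $\bar z$, each of $N(x)$ and $d$ is bounded by a constant multiple of the other.

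Transport $x$ by (2.7) along a fixed null curve from $\bar z$ to $x^*$. The end point tends to $x^*$ as $x\to\bar z$. Starting from it, apply Lemma 2.5 with $a=x^*$. By Lemma 2.3 and continuity, we obtain a point $y\to x^*$ with

$$F(y)=F(x),\qquad\Pi(y)=\Pi(x),\qquad Q(y)(y-x^*)=0 .$$

Inequality (2.3) with base point $x^*$ gives $N(x)=N(y)=(1+o(1))\|y-x^*\|$. Since $\Pi(x)F^*=J(y)J(y)^+F^*$ and $\|AJ(y)\|\le1+o(1)$, condition (2.2.b) yields

$$\|A\Pi(x)F^*\|\le(\lambda+o(1))N(x),\qquad\Pi(x)F^*=O(d).$$

In particular, $H(x)-x=-J(x)^+(F(x)-F^*+\Pi(x)F^*)=O(d)$. With (2.20) we find

$$F(H(x))-F^*=(I-\Pi(x))(F(x)-F^*)-\Pi(x)F^*+o(d)=-\Pi(x)F^*+o(d).$$

So for every $\lambda'\in(\lambda,1)$ there are a constant $C$ and a ball about $\bar z$ on which

$$N(H(x))\le\lambda'N(x),\qquad\|H(x)-x\|+\operatorname{dist}(x,\mathcal M)\le CN(x).$$

Iterates starting close enough to $\bar z$ stay in this ball and converge to a point of $\mathcal M$, with error $O(\lambda'^k)$. For the last claim take $\bar z=x^\infty$ and let $\lambda'\to\lambda$. ■

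For full rank we have $\mu=0$ and $\mathcal M=\{x^*\}$, so (i) and (ii) give back Theorem 2.1 with the same radius and the same estimate. The radius $\sigma$ is also retained whenever the nullspace is constant. For compatible problems, $F^*=0$, one may take $\lambda=0$, and (2.12) then gives Q–quadratic convergence for every rank.

## 3. A Small Residual Condition along the Solution Manifold

Suppose now that (2.2.b) holds with every point of $\mathcal M$ in the role of $x^*$, that is,

$$\|J(x)^+F^*\|\le\lambda\operatorname{dist}(x,\mathcal M)\qquad\forall x\in D.\tag{3.1}$$

This is no additional restriction for full rank or for compatible problems. For $d\ge0$ with $\mu d\le\pi/2$, define the nondecreasing function

$$q(d):=\min\Big\{\sqrt{\big(\lambda+\tfrac\omega2d\big)^2+\sin^2(\mu d)},\ \ \lambda+\tfrac\omega2d\,(1+2\mu^2d^2)^2\Big\}.$$

**Theorem 3.1** *Assume (3.1) in addition to the hypotheses of Theorem 2.6. Let $d_0=\operatorname{dist}(x^0,\mathcal M)$ satisfy*

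$$d_0<\sigma\max\Big\{\frac12,\ \frac1{(1+2\mu^2\sigma^2)^2}\Big\}.\tag{3.2}$$

*Then $q(d_0)<1$. If $D$ contains the closed ball about $x^0$ of radius $2d_0/(1-q(d_0))$, then the iterates (2.1) converge to a point of $\mathcal M$, and $d_k=\operatorname{dist}(x^k,\mathcal M)$ satisfies $d_{k+1}\le q(d_k)d_k$.*

**Proof.** Either alternative in (3.2) implies $\mu d_0\le1$. If $d_0<\sigma/2$, then

$$\cos(\mu d_0)\ge\cos(1-\lambda)\ge1-\tfrac12(1-\lambda)>\lambda+\tfrac\omega2d_0,$$

so the first entry of $q(d_0)$ is less than $1$. Under the other alternative, the second entry is less than $\lambda+\omega\sigma/2=1$.

Let $x$ be a point with $0<d=\operatorname{dist}(x,\mathcal M)\le d_0$ such that the closed ball about $x$ of radius $2d$ lies in $D$. A nearest point $z\in\mathcal M$ exists, and $\nu=(x-z)/d$ satisfies $Q(z)\nu=0$. We show that $\operatorname{dist}(H(x),\mathcal M)\le q(d)d$.

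Put $Q_t=Q(z+t\nu)$ and $p(t)=\|Q_t\nu\|^2$. Differentiation of $Q_t^2=Q_t$ shows that, almost everywhere,

$$p'=2\langle(I-Q_t)\nu,\;Q_t'Q_t\nu\rangle\le2\mu\sqrt{p(1-p)} .$$

Hence $\arcsin\sqrt{p(d)}\le\mu d$, that is, $\|Q(x)(x-z)\|\le d\sin(\mu d)$. Together with (2.6), (3.1) and Pythagoras' theorem, this gives the first entry of $q$.

For the second entry, put $s=\mu d\le1$ and $v=Q(x)(x-z)$, so that $\|v\|\le sd$. Solve $\zeta'=Q(\zeta)v$, $\zeta(0)=z$ on $[0,1]$. This curve lies in $\mathcal M$ and satisfies $\|\zeta(t)-z\|\le t\|v\|\le d$. Moreover,

$$\|Q(\zeta)(\zeta-x)\|\le\|\zeta-z\|+\|(Q(\zeta)-Q(z))(z-x)\|\le2t\|v\| .$$

Therefore $(\|\zeta-x\|^2)'\le4t\|v\|^2$, and $\|\zeta(t)-x\|^2\le R^2:=(1+2s^2)d^2$. Next,

$$Q(x)(x-\zeta(1))=\int_0^1Q(x)P(\zeta)Q(x)v\,dt,$$

where $\|Q(x)P(\zeta)Q(x)\|=\|P(\zeta)Q(x)\|^2\le\mu^2R^2$. Using (2.6) at the point $\zeta(1)$ and $\mu\le\omega$, we obtain

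$$\|H(x)-\zeta(1)\|\le\lambda d+\frac\omega2R^2+\mu s^2R^2\le\lambda d+\frac\omega2d^2(1+2s^2)^2 .$$

Finally, (2.6) gives $\|H(x)-x\|\le(1+\lambda+\frac\omega2d)d\le2d$. By induction, $d_k\le q(d_0)^kd_0$ and

$$\|x^k-x^0\|+2d_k\le2\sum_{j\le k}d_j\le\frac{2d_0}{1-q(d_0)}.$$

So the argument applies at every step, unless an iterate lies in $\mathcal M$ and is a fixed point. The corrections are summable, and the limit lies in $\mathcal M$. ■

Since $\mu\sigma\le2(1-\lambda)$, the radius in (3.2) is $\sigma\,(1-O((1-\lambda)^2))$ as $\lambda\to1$, uniformly in $F$, $m$ and $n$. By Example 4.1 below, it is asymptotically optimal.

## 4. Counter–Examples to Better Constants

Throughout this section $n=2$, $x=(\xi,\eta)$, and the rank is one.

We first return to the example of [6], where $F=\frac12(\xi^2-\eta^2,\ \xi^2-\eta^2,\ 2)$ on $D=\{\xi>0,\ \eta>0,\ \xi+\eta>1\}$. Here

$$\|J(x)^+(J(x+v)-J(x))v\|=|v_1^2-v_2^2|/\|x\|,$$

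so (2.2) holds with $\omega=\sqrt2$, $\lambda=0$ and, say, $x^*=(3,3)$. Theorem 2.6 applies, and $\mathcal M$ is the diagonal. As $P(x)$ projects onto the direction $(\xi,-\eta)$, we have $\mu=\sup_D1/\|x\|=\omega$. Thus (2.4) is sharp.

**Example 4.1** *For no $\lambda\in[0,1)$ can the radius in Theorem 2.6(i) or in Theorem 3.1 be replaced by $C\sigma$ with $C>1$ independent of $m$.*

For odd $j\ge1$ put $a_j=8/(\pi j)^2$ and $k_j=\pi j/2$. Then $\sum a_j=1$, and $K(t)=\sum a_j\cos k_jt$ is the $4$–periodic function equal to $1-|t|$ on $[-2,2]$. Given $N$, let $a_0=\sum_{j>N}a_j$, and let $G(\xi)$ have the components

$$\sqrt{a_0}\,\xi,\qquad\frac{\sqrt{a_j}}{k_j}\sin k_j\xi,\qquad\frac{\sqrt{a_j}}{k_j}(1-\cos k_j\xi)\qquad(j\le N\text{ odd}).$$

Then $G'(\xi)^TG'(\tilde\xi)=K_N(\xi-\tilde\xi)$, where $K_N(t)=a_0+\sum_{1\le j\le N}a_j\cos k_jt$. We have $0\le1-K_N(t)\le1-K(t)\le|t|$, and $K_N\to K$ uniformly.

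On $D=\mathbb R^2$, with $x^*=0$, define

$$F(x)=\big(G(\xi),\ N-\lambda\xi^2/(2N)\big).$$

Its partial derivative $F_\xi$ satisfies $\|F_\xi\|^2=1+\lambda^2\xi^2/N^2$, $F_\xi^TF^*=-\lambda\xi$, and

$$F_\xi(\xi)^T\big(F_\xi(\tilde\xi)-F_\xi(\xi)\big)=K_N(\xi-\tilde\xi)-1+\lambda^2\xi(\tilde\xi-\xi)/N^2 .$$

So (2.2) and (3.1) hold with $\omega=1+1/N$ and $\mathcal M=\{\xi=0\}$. The stationary points are the zeros of

$$F_\xi^TF=\int_0^\xi K_N(t)\,dt-\lambda\xi+\frac{\lambda^2\xi^3}{2N^2}.$$

As $N\to\infty$, this function converges locally uniformly to one with a simple zero at $\xi=2(1-\lambda)$. Hence there are stationary points at distance $(1+o(1))\sigma$ from both $x^*$ and $\mathcal M$, which proves the claim.

In this example the first component of $H$ is $\lambda\xi+O(\xi^3)$. So the factor $\lambda$ in Theorem 2.6(iii) is attained as well.

**Example 4.2** *Under (2.2) alone, the iteration can cycle at distance less than $0.71\,\sigma$ from $x^*$.*

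Let $D=\{\|x\|<5\}$ and $x^*=0$. For small $\varepsilon>0$ and $0\le\kappa\le1$, put

$$\varphi(x)=\xi+\varepsilon\sin\xi\sin\eta,\qquad F(x)=\Big(\varphi,\ \frac1\varepsilon+\frac{\varepsilon\kappa}2\varphi^2\Big).$$

With $u=(1,\varepsilon\kappa\varphi)^T$ we have

$$J=u\nabla\varphi^T,\qquad J^+=\frac{\nabla\varphi\,u^T}{\|\nabla\varphi\|^2\|u\|^2}.$$

All $O$–terms below are uniform on $D$ and in $\kappa$. The Hessian of $\varphi$ has the eigenvalues $\varepsilon\cos(\xi+\eta)$ and $-\varepsilon\cos(\xi-\eta)$. Also $\|\nabla\varphi\|=1+O(\varepsilon)$, and

$$u(x)^Tu(y)/\|u(x)\|^2=1+O(\varepsilon^2\|y-x\|).$$

Hence (2.2.a) holds with $\omega=\varepsilon+O(\varepsilon^2)$. For $\varepsilon\le1/15$,

$$\|J(x)^+F^*\|\le\frac{\kappa|\varphi|}{\|\nabla\varphi\|}\le\kappa|\xi|\,\frac{1+\varepsilon|\eta|}{1-\varepsilon|\eta|}\le\kappa(|\xi|+15\varepsilon|\eta|).$$

So the inequality (2.2.b) holds with $\lambda=\kappa\sqrt{1+225\varepsilon^2}$.

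At the points $x^\pm=(\pm3\pi/4,\ \pi/2)$ we have $\nabla\varphi=(1-\varepsilon/\sqrt2,\ 0)$ and $\varphi=\pm(3\pi/4+\varepsilon/\sqrt2)$. Therefore $H(x^\pm)=x^\pm\mp(h(\kappa),0)$, where $h$ is continuous and

$$h(\kappa)=\frac{3\pi}4(1+\kappa)(1+b\varepsilon)+O(\varepsilon^2),\qquad b=\frac1{\sqrt2}\Big(1+\frac4{3\pi}\Big).$$

For small $\varepsilon$ we have $h(0)<3\pi/2<h(1)$. Choose $\kappa$ with $h(\kappa)=3\pi/2$. Then $H(x^\pm)=x^\mp$, and $\kappa=1-2b\varepsilon+O(\varepsilon^2)$.

It follows that $\lambda<1$ for small $\varepsilon$, and that $\sigma\to4b=4.028\ldots$ as $\varepsilon\to0$. In particular (2.2.c) holds. Finally,

$$\frac{\|x^\pm\|}{\sigma}\to\frac{\pi\sqrt{13}}{16b}=0.702\ldots$$

Rank deficiency therefore leaves the uniqueness radius and the asymptotic convergence factor of [6] intact, but it can reduce the convergence radius. The largest universal constant $C$ such that (2.2) implies convergence for $\|x^0-x^*\|<C\sigma$ lies between $0.1$ and $0.71$. Its exact value is not determined here.
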